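# The Price of Many Objectives: Minimax Rates for Validation-Based Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss functions for imbalanced data are often tuned on one validation set that has to serve many accuracy–fairness trade-offs. Li, Zhang, Thrampoulidis, Chen and Oymak proved that, with $h$ hyperparameters and $n$ validation examples, the excess risk is $\widetilde O(\sqrt{(h+R)/n})$ simultaneously for all weightings of $R$ objectives. We determine the minimax rate of this problem up to absolute constants. For models that output probabilities over a fixed number $K$ of classes, the correct replacement for $R$ is $1$ when $K=2$, $\log R$ when $K=3$, and $R^{1-2/(K-1)}$ when $K\ge4$. For convex weightings the same formulas hold with $\log R$ in place of $R$, which improves on the known logarithmic bound. We also give guarantees for each individual family of losses. The costs of tuning and of serving all weightings add up to a factor $\log^*R$, and no selection rule can avoid this factor.

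## 1 Introduction

An overparameterized model can fit all of its training examples, so training metrics say little about its accuracy or fairness at test time. AutoBalance [1] responds by tuning the training loss on held-out data. The desired blend of objectives is often chosen after looking at the results, so the validation set must be reliable for all blends at once.

Theorem 1 of [1] gives such a guarantee. For stable training and Lipschitz losses bounded by $\Xi$, with probability $1-2e^{-t}$, every blend of $R$ objectives is optimized to within

$$
\Xi\sqrt{\widetilde O(h+R+t)/n}. \tag{1.1}
$$

Súkeník and Lampert [3] later showed that a union bound over objectives reduces $R$ to $\log R$ for convex weightings. Both results are upper bounds, which leaves the following question:

> *How much validation data is needed to serve every trade-off?*

Our starting point is that all objectives see an example through the same label and the same prediction. Lipschitz functions of a $d$-dimensional prediction can vary in many independent ways only at small scales, where they contribute little error.

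**Contributions.**

- **The exact minimax rate (Section 2).** We give upper and lower bounds that match up to absolute constants. The upper bound is attained by the selection rule of [1], and the lower bound holds for all rules. The result implies (1.1) and removes its $\log n$ factor. For bounded outputs it improves the growth in $R$ of both [1] and [3].
- **Guarantees for each loss family (Section 3).** For any family of losses, tuning for all trade-offs costs at most the single-objective rate plus $\log^*R$ times the cost of comparing two models.
- **The iterated logarithm is necessary (Section 3).** We give a problem with one hyperparameter in which both of these costs are $O(1/\sqrt n)$, yet every rule incurs $\Omega(\log^*R/\sqrt n)$.

### 1.1 Problem Setup for Multi-Objective Validation

The validation set $\mathcal V$ consists of $n$ independent examples $(x,y)\sim\mathcal D$ with $y\in[K]$. For each hyperparameter $\alpha\in\mathcal H$, training on independent data returns a model $f_\alpha$. We condition on the training data.

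Predictions lie in a closed convex set $U\subset\mathbb R^d$. We assume $0\in U$ and $\|u\|\le D$ on $U$, where $\|\cdot\|$ is any norm and $D\le\infty$. With $D=\infty$, the next two assumptions follow from those of [1, Theorem 1].

**Assumption 1 (Stable training).** The set $\mathcal H\subset\mathbb R^h$ lies in a Euclidean ball of radius $B$. It splits into at most $2^h$ pieces, on each of which $\sup_x\|f_\alpha(x)-f_{\alpha'}(x)\|\le L\|\alpha-\alpha'\|_2$.

**Assumption 2 (Regular losses).** For each $\lambda\in\Lambda\subset\mathbb R^R$, the loss $\ell_\lambda=\sum_{i=1}^R\lambda_i\ell_i$ satisfies $|\ell_\lambda|\le\Xi$, and each $\ell_\lambda(y,\cdot)$ is $\Gamma$-Lipschitz on $U$.

We take $\Xi\le\Gamma D$. This loses nothing, because subtracting $\ell_i(y,0)$ from each loss changes no comparison between models.

Write $\mathcal L_\lambda$ and $\mathcal L^{\mathcal V}_\lambda$ for the population and validation risks. A *selection rule* is a possibly randomized map from $\mathcal V$ to a family $(\hat\alpha_\lambda)_{\lambda\in\Lambda}$ in $\mathcal H$. It may depend on the models and losses. Its uniform excess risk is

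$$
\mathcal E=\sup_{\lambda\in\Lambda}\Big[\mathcal L_\lambda(f_{\hat\alpha_\lambda})-\inf_{\alpha\in\mathcal H}\mathcal L_\lambda(f_\alpha)\Big].
$$

The rule studied in [1] is

$$
\hat\alpha_\lambda\in\arg\min_{\alpha\in\mathcal H}\mathcal L^{\mathcal V}_\lambda(f_\alpha). \tag{M-ERM}
$$

Approximate minimization adds its tolerance to our upper bounds. The symbols $c,C,\lesssim,\gtrsim$ involve only absolute constants.

## 2 Main Result: The Minimax Rate

Let $r$ be a positive integer such that either $R\le r$, or $\Lambda$ lies in the convex hull of at most $2^r$ of its points. Thus $r=R$ is always allowed, and $r=\lceil\log_2R\rceil$ is allowed for the probability simplex when $R\ge2$. Put

$$
m=\min\{r,n\},\qquad \bar h=h\log\Big(2+\frac{\Gamma LB}{\Xi}\Big),\qquad \kappa=K^{1/d}\,\frac{\Gamma D}{\Xi}.
$$

The effective number of objectives is

$$
\Phi(m)=\begin{cases}
m, & m\le\kappa^d,\\
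\kappa, & m>\kappa^d,\ d=1,\\
\kappa^2\log(em/\kappa^2), & m>\kappa^d,\ d=2,\\
\kappa^2m^{1-2/d}, & m>\kappa^d,\ d\ge3.
\end{cases}
$$

**Theorem 1 (Sharp multi-objective generalization).** For $t\ge0$, let

$$
\Delta_n=\Xi\min\Bigg\{1,\sqrt{\frac{\bar h+\Phi(m)+t}{n}}\Bigg\}.
$$

**(a)** Under Assumptions 1 and 2, with probability at least $1-e^{-t}$,

$$
\sup_{\lambda\in\Lambda}\sup_{\alpha\in\mathcal H}\big|\mathcal L^{\mathcal V}_\lambda(f_\alpha)-\mathcal L_\lambda(f_\alpha)\big|\le C\Delta_n.
$$

On this event, (M-ERM) satisfies $\mathcal E\le2C\Delta_n$.

**(b)** Fix any values of the parameters and any norm, and let $U$ be the ball of radius $D$. There are models, losses and a set $\Lambda$ satisfying both assumptions such that, for every selection rule, some distribution $\mathcal D$ gives

$$
\mathbb P(\mathcal E\ge c\Delta_n)\ge ce^{-t}.
$$

The example can be taken with $R=r$, or with $R=2^r$ and $\Lambda$ the probability simplex.

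**Interpretation.** Once $t$ exceeds an absolute constant, $\Delta_n$ is the optimal guarantee at confidence $1-e^{-t}$. Since $\Phi(m)\le m$, part (a) implies (1.1), including when $D=\infty$. It also removes the logarithms that multiply $R$ and the $\log n$ that multiplies $h$. Part (b) shows that the logarithm remaining in $\bar h$ is necessary.

For models that output class probabilities we have $d=K-1$. The table shows the term added to $\bar h+t$, for fixed $K$ and $\Gamma/\Xi$ and for $R\le n$. The earlier bounds combine [1, 3, 4] and omit the logarithms hidden in (1.1).

| Classes | Any $\Lambda$: earlier | Any $\Lambda$: Theorem 1 | Simplex $\Lambda$: earlier | Simplex $\Lambda$: Theorem 1 |
|---|---|---|---|---|
| $K=2$ | $1$ | $1$ | $1$ | $1$ |
| $K=3$ | $\min\{R,\log^2n\}$ | $\log R$ | $\log R$ | $\log\log R$ |
| $K\ge4$ | $\min\{R,n^{1-2/d}\}$ | $R^{1-2/d}$ | $\log R$ | $(\log R)^{1-2/d}$ |

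The entries from Theorem 1 are tight. Indeed, the set of probability vectors contains a $d$-dimensional ball, and our hard losses satisfy Assumption 2 on all of $\mathbb R^d$.

As in [3], uniform convergence also covers nonlinear trade-offs. Suppose a function $\Psi$ of the risk vector satisfies $|\Psi(a)-\Psi(a')|\le\sup_{\lambda\in\Lambda}|\langle\lambda,a-a'\rangle|$. On the event in (a), minimizing any such $\Psi$ over validation risks has excess at most $2C\Delta_n$. For suitable $\Lambda$, this includes the worst objective and absolute gaps between objectives.

## 3 Guarantees for Individual Loss Families

Theorem 1 takes the worst case over losses. For a given family, define

$$
\rho_n=\sup_{(y_j,u_j,v_j)_{j\le n}}\ \mathbb E\sup_{\lambda\in\Lambda}\Big|\frac1n\sum_{j=1}^n\sigma_j\big(\ell_\lambda(y_j,u_j)-\ell_\lambda(y_j,v_j)\big)\Big|,
$$

where $u_j,v_j\in U$ and the $\sigma_j$ are independent uniform signs. This quantity does not involve the training algorithm. Let $\log^*m$ be the least $j\ge1$ such that $j$ applications of $\log_2$ bring $m$ to at most $1$.

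**Theorem 2 (Every loss family).**

**(a)** Under Assumptions 1 and 2, with probability at least $1-e^{-t}$, (M-ERM) satisfies

$$
\mathcal E\lesssim\rho_n\log^*m+\Xi\sqrt{(\bar h+t)/n}.
$$

**(b)** For every loss family satisfying Assumption 2, there are two models such that every rule for selecting between them has $\mathbb P(\mathcal E\ge\rho_n/96)\ge c$ under some distribution.

One might expect the factor $\log^*m$ to be an artifact of the proof. The next result shows that it is not.

**Theorem 3 (The two costs do not simply add).** Let $\min\{R,n\}\ge2^{64}$. There is a problem with $\mathcal H=[0,1]$, $h=d=B=L=\Gamma=\Xi=1$, and simplex weights on $R$ objectives, for which $\rho_n\le C/\sqrt n$. Yet for every selection rule, some distribution gives

$$
\mathbb P\Big(\mathcal E\ge\frac{c\log^*\min\{R,n\}}{\sqrt n}\Big)\ge0.4.
$$

**Interpretation.** In this example, tuning for one trade-off costs $O(1/\sqrt n)$. Comparing any two models for all trade-offs also costs $O(1/\sqrt n)$. Tuning for all trade-offs is harder by an unbounded factor. The number of labels grows with $R$, as Theorem 1 requires.

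## 4 Related Work

**Validation and hyperparameter tuning.** The bound (1.1) extends the single-objective analysis of Oymak, Li and Soltanolkotabi [2]. Recent tight bounds for tuning under piecewise polynomial structure [5] use different assumptions.

**Multi-objective generalization.** Cortes et al. [6] and Súkeník and Lampert [3] prove bounds that are uniform over weightings. Wegel et al. [7] study the semi-supervised setting with a separate sample for each task. In tabular reinforcement learning, Wang [8] obtains a near-minimax dependence that is logarithmic in the number of objectives and saturates at the number of states. These results do not use the dimension of the prediction.

**Composite classes and many losses.** Chain rules for composite classes were developed by Maurer [9] and by Chu and Raginsky [4]. The latter work is closest to Theorem 1(a). For the class of all Lipschitz functions it gives the rates $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$, with constants depending on $d$. Our upper bound for $d\ne2$ is an entropy calculation of the same kind. For $d=2$ that calculation gives only $\log^2R$ in place of $\log R$, and a different argument is needed.

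The chain rule of Tripuraneni, Jordan and Jin [10] is closest to Theorem 2(a). It is additive up to a factor $\log n$ and applies to general inner classes. Multiclass omniprediction [11, 12] also treats many losses at once, with the different goal of learning one predictor that can be post-processed for each loss. The analysis in [12] also chains over covers of Lipschitz losses.

**Borrowed techniques.** We use the entropy argument of Kolmogorov and Tikhomirov [13], the matching theorem of Ajtai, Komlós and Tusnády [14], and the Fourier smoothing method of Bobkov and Ledoux [15]. The testing step in Theorem 3 is a second-moment argument for a hidden path in a tree, as in [16].

## 5 Conclusions and Future Directions

Validation risk minimization is minimax optimal for serving all trade-offs. The worst-case cost of the objectives is linear in $r$ up to the threshold $\kappa^d$. Beyond it, the cost is constant, logarithmic or a sublinear power, according to the output dimension.

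**Potential Limitations.** When $r\le\kappa^d$, which is typical with many classes, Theorem 1 improves (1.1) only by logarithmic factors and shows that no more is possible in the worst case. Theorem 2 is then the tool for exploiting a particular family. Our lower bounds concern selection among given models, with worst-case losses. Rates under curvature assumptions and the effect of retraining on all the data are not addressed.

## References

[1] M. Li, X. Zhang, C. Thrampoulidis, J. Chen, S. Oymak. AutoBalance: Optimized loss functions for imbalanced data. NeurIPS 2021; arXiv:2201.01212.

[2] S. Oymak, M. Li, M. Soltanolkotabi. Generalization guarantees for neural architecture search with train-validation split. ICML 2021.

[3] P. Súkeník, C. H. Lampert. Generalization in multi-objective machine learning. arXiv:2208.13499.

[4] Y. Chu, M. Raginsky. A chain rule for the expected suprema of Bernoulli processes. arXiv:2304.14474.

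[5] A. T. Nguyen, V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343.

[6] C. Cortes, M. Mohri, J. Gonzalvo, D. Storcheus. Agnostic learning with multiple objectives. NeurIPS 2020.

[7] T. Wegel, G. So, J. Park, F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.

[8] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.

[9] A. Maurer. A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635.

[10] N. Tripuraneni, M. I. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. arXiv:2006.11650.

[11] L. Hu, K. Tian, C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

[12] The sample complexity of multi-class omniprediction. arXiv:2612.32399.

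[13] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.

[14] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. Combinatorica 4, 1984.

[15] S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. arXiv:1909.06193.

[16] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. Ann. Statist. 36, 2008.

[17] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[19] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Preliminaries

Divide the losses by $\Xi$ and multiply the norm by $\Gamma/\Xi$. From now on,

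$$
\Xi=\Gamma=1,\qquad D\ge1,\qquad \kappa^d=KD^d,\qquad \bar h=h\log(2+LB).
$$

Let $\mathcal F=\{f_\alpha\}$ and $\mathcal G=\{\ell_\lambda\}$, and write $(g\circ f)(x,y)=g(y,f(x))$. The deviations that we bound are convex in $\lambda$. So if $\Lambda$ lies in the hull of $2^r$ of its points, we keep only those points.

In either case $\mathcal G$ is *$r$-small*: it spans a space of dimension at most $r$, or it has at most $2^r$ elements. Linear images of $r$-small classes are $r$-small.

Let $N(\cdot,\varepsilon)$ be the least size of an $\varepsilon$-net in the uniform norm, with centers in the class. The volume bound for nets gives

$$
\log\big(2N(\mathcal F,\varepsilon)\big)\le\log2+h\log(2+4LB/\varepsilon)\lesssim\bar h\log(e/\varepsilon)\qquad(\varepsilon\le1). \tag{A.1}
$$

For an $r$-small class $\mathcal A$ bounded by $b$, it gives

$$
N(\mathcal A,\varepsilon)\le(3b/\varepsilon)^r\quad(\varepsilon\le b),\qquad N(\mathcal A,\varepsilon)\le N(\mathcal A,\eta)(3\eta/\varepsilon)^r\quad(\varepsilon\le\eta). \tag{A.2}
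$$

For a fixed sample, put $\mathfrak R(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}|n^{-1/2}\sum_j\sigma_ja(x_j,y_j)|$. We use three standard facts about classes bounded by $b$ [17, 18].

- **(F1) Symmetrization and bounded differences.** With probability at least $1-e^{-t}$, all empirical means in $\mathcal A$ are within $C(\sup_{\rm samples}\mathfrak R(\mathcal A)+b\sqrt t)/\sqrt n$ of their expectations.
- **(F2) Dudley's bound.** $\mathfrak R(\mathcal A)\lesssim\int_0^b\sqrt{\log(2N(\mathcal A,\varepsilon))}\,d\varepsilon$. Centers outside the class change only the constant.
- **(F3) Unions.** $\mathfrak R(\bigcup_{i\le M}\mathcal A_i)\le\max_i\mathfrak R(\mathcal A_i)+b\sqrt{2\log M}$. This holds because each centered supremum is sub-Gaussian with variance proxy $b^2$, by bounded differences.

**Lemma 1.** Let $D<\infty$. Any class $\mathcal G$ of losses that are bounded by $1$ and $1$-Lipschitz satisfies $\log_2N(\mathcal G,\varepsilon)\le(36\kappa/\varepsilon)^d$ for all $\varepsilon>0$.

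*Proof.* We may assume $\delta=\varepsilon/3\le1$. Take a $\delta$-net of $U$ with $M\le(3D/\delta)^d$ points, and join points at distance at most $2\delta$. This graph is connected because $U$ is connected.

For each label, record $\lfloor g/\delta\rfloor$ along a spanning tree. There are at most $4/\delta$ choices at the root and five at each later vertex. Two losses with the same records differ by at most $3\delta$ everywhere. Hence

$$
\log_2N(\mathcal G,\varepsilon)\le K\big(\log_2(4/\delta)+3M\big)\le4K(3D/\delta)^d\le(36\kappa/\varepsilon)^d.\qquad\blacksquare
$$

Let $\pi_\eta$ send each model to a nearest point of a smallest $\eta$-net of $\mathcal F$.

**Lemma 2.** For $\eta\le1$,

$$
\mathfrak R\{g\circ f-g\circ\pi_\eta f:\ g\in\mathcal G,\ f\in\mathcal F\}\lesssim\sqrt{\bar h}+\eta\sqrt{r+\log N(\mathcal G,\eta)}.
$$

*Proof.* The class is bounded by $\eta$ and has a $4\varepsilon$-cover of size $N(\mathcal G,\varepsilon)N(\mathcal F,\varepsilon)^2$. Apply (F2) with (A.1) and the second bound in (A.2). $\blacksquare$

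## B Proof of Theorem 1(a)

Deviations never exceed $2$. By (F1), it therefore suffices to show that, on every sample,

$$
\mathfrak R(\mathcal G\circ\mathcal F)\lesssim\sqrt{\bar h}+\sqrt{\Phi(m)}. \tag{B.1}
$$

**Reduction to $r\le n$.** Suppose $r>n$. If $n\le\kappa^d$, then (B.1) follows from $\mathfrak R\le\sqrt n$. Otherwise, Lemma 1 gives a net of $\mathcal G$ of radius $36\kappa n^{-1/d}$ with at most $2^n$ elements. Passing to this net changes $\mathfrak R$ by at most $36\kappa n^{1/2-1/d}\le36\sqrt{\Phi(n)}$. We may thus assume $r=m$.

**The noncritical cases.** Composing $\varepsilon$-nets of $\mathcal G$ and $\mathcal F$ gives a $2\varepsilon$-net of $\mathcal G\circ\mathcal F$. So (F2) yields

$$
\mathfrak R(\mathcal G\circ\mathcal F)\lesssim\sqrt{\bar h}+I,\qquad I=\int_0^1\sqrt{\log N(\mathcal G,\varepsilon)}\,d\varepsilon.
$$

By (A.2), $I\lesssim\sqrt r$, which settles $r\le\kappa^d$. Assume now that $r>\kappa^d$.

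For $d=1$, Lemma 1 gives $I\lesssim\sqrt\kappa$. For $d\ge3$, put $\eta=36\kappa r^{-1/d}$. Lemma 1 and (A.2) give

$$
I\le\sqrt r\int_0^\eta\sqrt{1+\log(3\eta/\varepsilon)}\,d\varepsilon+\sqrt r\int_\eta^\infty(\eta/\varepsilon)^{d/2}d\varepsilon\lesssim\eta\sqrt r=36\sqrt{\Phi(r)}.
$$

**The case $d=2$: one model.** Put $\eta=\kappa/\sqrt r<1$ and $s=\log(e/\eta^2)$, so that $\Phi(r)=\kappa^2s$. We first show that every fixed $f$ satisfies

$$
\mathfrak R(\mathcal G\circ f)\lesssim\kappa\sqrt s. \tag{B.2}
$$

By John's theorem, we can choose coordinates with $\|u\|_2\le\|u\|\le\sqrt2\|u\|_2$. Then $U\subset[-D,D]^2$. Let $\Pi$ be Euclidean projection onto $U$, and let $\zeta$ be the $4D$-periodic triangle wave that equals the identity on $[-D,D]$. Extend each loss by

$$
\tilde g(y,u)=g\big(y,\Pi(\zeta(u_1),\zeta(u_2))\big).
$$

This extension is linear in $g$, periodic, bounded by $1$, and $\sqrt2$-Lipschitz in the Euclidean norm. Let $c_{y,k}$ be its Fourier coefficients in the basis $e_k(u)=e^{i\pi\langle k,u\rangle/(2D)}$, $k\in\mathbb Z^2$. Parseval's identity for $\tilde g$ and its gradient gives

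$$
\sum_{y,k}(D^2+\|k\|_2^2)|c_{y,k}|^2\le KD^2(1+8/\pi^2)\le2\kappa^2.
$$

Define $g^\eta(y,u)=\mathbb E\,\tilde g(y,u+\eta Z)$ for a standard Gaussian vector $Z$. This multiplies $c_{y,k}$ by a positive number that is at most $e^{-\eta^2\|k\|_2^2/D^2}$. For every $k$ we have

$$
\sum_y\mathbb E\Big|n^{-1/2}\sum_{j:\,y_j=y}\sigma_je_k(f(x_j))\Big|^2=1.
$$

The Cauchy–Schwarz and Jensen inequalities therefore give

$$
\mathfrak R\{g^\eta\circ f:g\in\mathcal G\}^2\le2\kappa^2\sum_k\frac{e^{-2\eta^2\|k\|_2^2/D^2}}{D^2+\|k\|_2^2}\lesssim\kappa^2\Big(1+\sum_{i\ge0}e^{-4^i\eta^2}\Big)\lesssim\kappa^2s.
$$

The middle step sums over the disc $\|k\|_2\le D$ and the shells $2^iD<\|k\|_2\le2^{i+1}D$, and uses $D\ge1$.

The remainders $g-g^\eta$ depend linearly on $g$, so they form an $r$-small class. They are bounded by $2\eta$. By (A.2) and (F2) they contribute $O(\eta\sqrt r)=O(\kappa)$. This proves (B.2).

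**The case $d=2$: all models.** A direct union over a net of $\mathcal F$ would multiply $\bar h$ by $s$. To avoid this, let $\beta=s^{-1/2}$, and let $g'$ be a point nearest to $g$ in a smallest $\beta$-net of $\mathcal G$. Write

$$
g\circ f=(g\circ f-g\circ\pi_\eta f)+(g-g')\circ\pi_\eta f+g'\circ\pi_\eta f.
$$

We bound the three resulting classes in turn.

1. Lemma 1 gives $\log N(\mathcal G,\eta)\lesssim r$. By Lemma 2, the first class contributes $O(\sqrt{\bar h}+\kappa)$.
2. The second is a union of $N(\mathcal F,\eta)$ classes bounded by $\beta$. Each has complexity $O(\kappa\sqrt s)$ by (B.2) and the triangle inequality. By (F3) and (A.1), the union adds $O(\beta\sqrt{\bar hs})=O(\sqrt{\bar h})$.
3. The third lies in a union of $N(\mathcal G,\beta)$ classes $g'\circ\mathcal F$. Each has complexity $O(\sqrt{\bar h})$ by (F2). By (F3) and Lemma 1, the union adds $O(\kappa/\beta)=O(\kappa\sqrt s)$.

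Adding the three bounds proves (B.1). $\blacksquare$

## C Proof of Theorem 2

**Part (a).** The excess risk of (M-ERM) is at most the uniform deviation of the class $\mathcal A=\{g\circ f-g\circ f':g\in\mathcal G,\ f,f'\in\mathcal F\}$. We chain over models along the scales

$$
\delta_0=1,\qquad\delta_{j+1}=2^{-1/\delta_j}.
$$

Let $J=\log^*m$, so that $\delta_J\le1/m$.

For $j<J$, the links $g\circ\pi_{\delta_{j+1}}f-g\circ\pi_{\delta_j}f$ are bounded by $2\delta_j$. They form a union of at most $N(\mathcal F,\delta_{j+1})^2$ classes, one for each pair of net points that occurs. Each class has complexity at most $\sqrt n\rho_n$. By (F3) and (A.1), the links at level $j$ contribute at most

$$
\sqrt n\rho_n+C\delta_j\sqrt{\bar h\log(e/\delta_{j+1})}\le\sqrt n\rho_n+C'\sqrt{\bar h\delta_j}.
$$

In the same way, the differences $g\circ\pi_{\delta_0}f-g\circ\pi_{\delta_0}f'$ contribute at most $\sqrt n\rho_n+C\sqrt{\bar h}$.

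It remains to bound the remainders $g\circ f-g\circ\pi_{\delta_J}f$. If $m=n$, they contribute at most $\delta_J\sqrt n\le1$. If $m=r$, Lemma 2 and (A.2) bound their contribution by

$$
C\sqrt{\bar h}+C\delta_J\sqrt{r\log(3e/\delta_J)}\lesssim\sqrt{\bar h}.
$$

Since $\sum_j\sqrt{\delta_j}<\infty$, we obtain $\mathfrak R(\mathcal A)\le(2J+1)\sqrt n\rho_n+C\sqrt{\bar h}$. Now apply (F1).

**Part (b).** Assume $\rho_n>0$. To a triple $(y_j,u_j,v_j)$ associate the function $\phi_j(\lambda)=\ell_\lambda(y_j,u_j)-\ell_\lambda(y_j,v_j)$. Let $\|\cdot\|_\Lambda$ be the supremum norm over $\Lambda$, and put

$$
T_k=k\rho_k=\sup\ \mathbb E\Big\|\sum_{j\le k}\sigma_j\phi_j\Big\|_\Lambda.
$$

Padding with triples that have $u=v$ shows that $T_k$ is nondecreasing.

A sum of $q$ signs is symmetric, and its mean absolute value is at least $\sqrt{q/3}$. By Jensen's inequality, repeating each triple $q$ times therefore multiplies the expected norm by at least $\sqrt{q/3}$. Taking $q=\lfloor n/k\rfloor$ gives a bound that we use in Appendix D:

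$$
n\rho_n^2\ge T_k^2/(6k)\qquad(k\le n). \tag{C.1}
$$

Choose $n$ triples with expected norm at least $3T_n/4$ and repeat each $48$ times. The sum $S=\sum_{j\le48n}\sigma_j\phi_j$ then has $\mu:=\mathbb E\|S\|_\Lambda\ge3T_n$.

The inputs are the pairs $(j,\pm1)$ with $j\le48n$. The two models $(f_0,f_1)$ predict $(u_j,v_j)$ at $(j,+1)$ and $(v_j,u_j)$ at $(j,-1)$. Assumption 1 holds with one piece for each model. Under $\mathcal D_\sigma$, the index $j$ is uniform, $x=(j,\sigma_j)$ and $y=y_j$. Thus

$$
\mathcal L_\lambda(f_0)-\mathcal L_\lambda(f_1)=S(\lambda)/(48n).
$$

Draw $\sigma$ uniformly. The set $A$ of sampled indices is independent of $\sigma$ and has at most $n$ elements. Split $S=S_A+S_{A^c}$ accordingly, and put $Y=\|S_{A^c}\|_\Lambda-\|S_A\|_\Lambda$.

Flipping all signs outside $A$ preserves the joint law and leaves the data, and hence the selections, unchanged. Whenever $|S_{A^c}(\lambda)|>\|S_A\|_\Lambda$, the numbers $S_A(\lambda)\pm S_{A^c}(\lambda)$ have opposite signs. Both have magnitude at least $|S_{A^c}(\lambda)|-\|S_A\|_\Lambda$. So $\mathcal E\ge Y/(48n)$ holds either before or after the flip, and

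$$
\mathbb P\big(\mathcal E\ge\mu/(288n)\big)\ge\tfrac12\,\mathbb P(Y\ge\mu/6).
$$

The triangle inequality gives $\mathbb EY\ge\mu-2T_n\ge\mu/3$ and $Y\le\|S\|_\Lambda$. Kahane's inequality [17] states that $\mathbb E\|S\|_\Lambda^2\le C\mu^2$. The Paley–Zygmund inequality applied to $Y_+$ now gives $\mathbb P(Y\ge\mu/6)\ge c$.

Finally, $\mu/(288n)\ge\rho_n/96$, and some fixed $\sigma$ has at least the average failure probability. $\blacksquare$

## D Proof of Theorem 1(b)

We treat the terms $t$, $\bar h$ and $\Phi(m)$ separately. The construction for the largest term proves the theorem. In each construction the models do not depend on the training data.

**Confidence and hyperparameters.** Take a unit vector $u_0$ and a linear functional of norm one that equals $1$ at $u_0$. Clip this functional to $[-1,1]$ and use it for every objective, with simplex weights. On inputs $x\in\{\pm1\}^M$, define $f_i(x)=x_iu_0$, so that model $i$ has loss $x_i$.

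Assumption 1 allows $M=2^h$, with one model in each piece. Any two models are within distance $2$, so it also allows any $(2/L)$-separated set of hyperparameters. By volume, the ball of radius $B$ contains such a set with at least $(LB/2)^h$ points. We can therefore take

$$
\log M\ge h\log\max\{2,LB/2\}\ge\bar h/3.
$$

Under $\mathcal D_i$, the coordinates of $x$ are independent. Coordinate $i$ has mean $-\theta$, where $\theta\le1/2$, and the others have mean zero. Selecting any model other than $i$ costs $\theta$. Moreover,

$$
\mathrm{KL}(\mathcal D_i^n\,\|\,\mathcal D_{i'}^n)\le n\Big(\theta^2+\frac{\theta^2}{1-\theta^2}\Big)\le3n\theta^2.
$$

By the Bretagnolle–Huber and Fano inequalities [20], the worst-case probability of a wrong selection is at least

$$
\max\Big\{\tfrac14e^{-3n\theta^2},\ 1-\frac{3n\theta^2+\log2}{\log M}\Big\}.
$$

The choice $\theta^2=\min\{1/4,(1+t)/(3n)\}$ gives the term $1+t$, with probability at least $e^{-1-t}/4$. For $M\ge4$, the choice $\theta^2=\min\{1/4,\log M/(12n)\}$ gives the term $\bar h$, with probability at least $1/4$. For $M<4$ we have $\bar h\lesssim1$, so the first choice suffices.

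**Objectives.** We construct a class $\mathcal G$ of $1$-Lipschitz losses bounded by $1$. It has at most $2^m$ elements, spans a space of dimension at most $m$, and satisfies

$$
T_k^2/k\gtrsim\Phi(m)\quad\text{for some }k\le m. \tag{D.1}
$$

Then (C.1) and Theorem 2(b) give the lower bound $c\sqrt{\Phi(m)/n}$.

To obtain $R=r$, use a basis of the span, padded with zeros, and let $\Lambda$ consist of the coefficient vectors of $\mathcal G$. To obtain $R=2^r$ with simplex weights, use the elements of $\mathcal G$ as objectives, with repetitions.

*Disjoint bumps.* Given $k\le m$, let $a=\frac12\min\{1,\kappa k^{-1/d}\}$. By volume, $U$ contains a $2a$-separated set with at least $(D/2a)^d$ points. Since $K(D/2a)^d\ge k$, we can choose $k$ pairs $(y_j,u_j)$ so that points with the same label are $2a$-separated. For $\sigma\in\{\pm1\}^k$, define

$$
g_\sigma(y,u)=\sum_{j:\,y_j=y}\sigma_j\,(a-\|u-u_j\|)_+.
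$$

The bumps for each label have disjoint interiors, so $g_\sigma$ is $1$-Lipschitz and bounded by $1$. These functions span a space of dimension $k$.

Since $a\le D$, there are points $v_j\in U$ with $\|v_j-u_j\|=a$. Then $g_\sigma(y_j,u_j)-g_\sigma(y_j,v_j)=\sigma_ja$. Hence $T_k\ge ka$ and

$$
T_k^2/k\ge\tfrac14\min\{k,\kappa^2k^{1-2/d}\}.
$$

The choice $k=m$ proves (D.1) if $m\le\kappa^d$ or $d\ge3$. When $m>\kappa^d$, the choice $k=\lfloor\kappa^d\rfloor$ proves it if $d=1$, or if $d=2$ and $m<4\kappa^2$.

*The case $d=2$ and $m\ge4\kappa^2$.* We use two published results.

- **Optimal matching** ([14]; see [15, (1) and (3)]). Let $q\ge2$, and let $u_1,v_1,\dots,u_q,v_q$ be independent and uniform in the unit square. Then $\mathbb E\sup_g\sum_j(g(u_j)-g(v_j))\ge c\sqrt{q\log q}$, where $g$ ranges over Euclidean $1$-Lipschitz functions.
- **Whitney extension** [19, Chapter VI, Theorem 3]. For every closed $W\subset\mathbb R^2$, a *linear* operator extends bounded Lipschitz functions from $W$ to $\mathbb R^2$. It increases $\max\{\|g\|_\infty,\mathrm{Lip}(g)\}$ by at most an absolute factor.

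In the coordinates of Appendix B, $U$ contains $[-D/2,D/2]^2$. It therefore contains $\lfloor D\rfloor^2$ squares of side $1/2$ at mutual Euclidean distance at least $1/2$. One copy for each label gives $Q=K\lfloor D\rfloor^2\in[\kappa^2/4,\kappa^2]$ squares. Put $q=\lfloor m/(2Q)\rfloor\ge2$ and $k=qQ\le m/2$.

Exchanging $u_j$ and $v_j$ preserves their joint law, so we may insert independent signs in the matching bound. After rescaling and fixing a favorable realization, each square contains $q$ pairs with

$$
\mathbb E_\sigma\sup_g\sum_{j\le q}\sigma_j\big(g(u_j)-g(v_j)\big)\gtrsim\sqrt{q\log q}.
$$

For each $\sigma\in\{\pm1\}^k$, choose in every square a maximizer that vanishes at the center. Together they define a function on the at most $2k$ labeled points. This function is bounded by $1/2$ and is $2$-Lipschitz for each label.

Apply Whitney extension for each label and divide by an absolute constant. We obtain at most $2^k$ losses that are bounded by $1$ and $1$-Lipschitz for $\|\cdot\|_2$, and hence for $\|\cdot\|$. By linearity, their span has dimension at most $2k\le m$. Finally, $T_k\gtrsim Q\sqrt{q\log q}$, so

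$$
T_k^2/k\gtrsim Q\log q\gtrsim\kappa^2\log(em/\kappa^2).\qquad\blacksquare
$$

## E Proof of Theorem 3

**Construction.** Let $b_1=16$, $b_{j+1}=16^{b_j}$ and $a_j=b_j^{-1/2}$. Let $J\ge1$ be the largest integer with $b_{J+1}\le\min\{R,n\}$. Since $\log_2\log_2b_{j+1}\le b_j$, we have $J\gtrsim\log^*\min\{R,n\}$.

Take a tree of depth $J$ in which each node at depth $j-1$ has $2^{b_j}$ children. It has at most $4^{b_j}$ nodes at depth $j$, and so at most $R$ leaves.

Give each node $v$ at depth $j$ an open interval $I_v$ of length $3a_{j+1}$. The root receives $(0,3/4)$. The children of a node receive disjoint intervals inside its middle third, which is possible because $3\cdot2^{b_j}a_{j+1}\le a_j$. Let $\psi_v$ be the continuous function that is $0$ outside $I_v$, equals $1$ on its middle third, and is linear on its outer thirds.

A label $y$ is a vector of signs indexed by the non-root nodes. For a leaf $w$ with path $w_0,\dots,w_J=w$, define

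$$
\ell_w(y,u)=\sum_{j=1}^Ja_j\,y_{w_j}\,\psi_{w_{j-1}}(u).
$$

This loss is bounded by $\sum_ja_j\le1$. It is $1$-Lipschitz, because its terms have slope $\pm1$ on disjoint sets and slope zero elsewhere. Repeat losses to obtain $R$ objectives. Take $U=\mathcal H=[0,1]$ and $f_\alpha\equiv\alpha$.

**Comparing two models is easy.** Fix points $(y^{(i)},u_i)_{i\le n}$, and let $p_v$ be the fraction of the $u_i$ that lie in $I_v$. For a node $v$ at depth $j\ge1$ with parent $v^-$, put

$$
X_v=n^{-1/2}\sum_i\sigma_i\,y^{(i)}_v\,\psi_{v^-}(u_i),\qquad\omega_v=2^{-j}\max\{p_v,4^{-b_j}\}.
$$

Intervals at the same depth are disjoint, so $\sum_v\omega_v\le2$. By Hoeffding's inequality and a union bound, with probability at least $1-4e^{-z}$,

$$
|X_v|\le\sqrt{2p_{v^-}\big(z+\log(1/\omega_v)\big)}\quad\text{for all }v.
$$

Fix a leaf $w$ and write $p_j=p_{w_j}$, which is nonincreasing in $j$. On the event above,

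$$
\sum_ja_j|X_{w_j}|\lesssim\sum_ja_j\sqrt{z+j}+\sum_ja_j\sqrt{p_{j-1}\min\{\log(1/p_j),b_j\}}.
$$

The first sum is $O(1+\sqrt z)$. The terms of the second sum are of two kinds.

- If $p_j\le p_{j-1}/2$, the term is at most $\sqrt{p_{j-1}}$. Along such indices these bounds decrease geometrically.
- Otherwise, the term is at most $a_j\sqrt{p_{j-1}\log(2/p_{j-1})}\le a_j$.

So the second sum is $O(1)$, uniformly in $w$. Integrating over $z$ gives

$$
\mathbb E\max_w\Big|n^{-1/2}\sum_i\sigma_i\ell_w(y^{(i)},u_i)\Big|\le C.
$$

The triangle inequality then yields $\rho_n\le2C/\sqrt n$.

**Tuning for all objectives is hard.** Under $\mathcal D_0$, the coordinates of $y$ are independent, and those at depth $j$ have mean $\theta_j=\frac14\sqrt{b_j/n}\le\frac14$. The distribution $\mathcal D_w$ reverses these means on $w_1,\dots,w_J$.

The function $k_w=\sum_{j=1}^J\psi_{w_{j-1}}$ has minimum $0$ and maximum $J$. The risk of $f_\alpha$ for objective $w$ is $k_w(\alpha)/(4\sqrt n)$ under $\mathcal D_0$, and it is $-k_w(\alpha)/(4\sqrt n)$ under $\mathcal D_w$.

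Let $E$ be the event that $k_w(\hat\alpha_w)\ge J/2$ for some leaf $w$. Under $\mathcal D_0$, the event $E$ implies $\mathcal E\ge J/(8\sqrt n)$. Under any $\mathcal D_w$, its complement implies the same bound.

Let $\bar P$ be the average of $\mathcal D_w^n$ over all leaves. For independent uniform leaves $w$ and $w'$,

$$
1+\chi^2(\bar P\,\|\,\mathcal D_0^n)=\mathbb E\prod_{j\ge1:\,w_j=w'_j}\Big(1+\frac{4\theta_j^2}{1-\theta_j^2}\Big)^n.
$$

The factor at depth $j$ is at most $e^{4b_j/15}\le2^{b_j/2}$. The two paths agree through depth $i$ with probability $2^{-(b_1+\dots+b_i)}$. Therefore

$$
\chi^2(\bar P\,\|\,\mathcal D_0^n)\le\sum_{i\ge1}2^{-(b_1+\dots+b_i)/2}\le2^{-7}.
$$

The total variation distance is thus below $0.1$, so $\mathcal D_0^n(E)+\bar P(E^c)\ge0.9$. Under $\mathcal D_0$ or under some $\mathcal D_w$, we conclude that $\mathcal E\ge J/(8\sqrt n)$ with probability at least $0.4$. $\blacksquare$
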